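\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\begin{center}
{\Large\bf Differentially Private Generalized $\beta$-models without a Bound on the Parameters: Sharp Thresholds and Limit Laws}
\vskip\baselineskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The edges of a weighted network can be protected by releasing its degrees with discrete Laplace noise. The parameters of the generalized $\beta$-model are then estimated from moment equations. Existing theory for this Z-estimator lets $Q_n=\max_{i\ne j}|\alpha_i+\alpha_j|$ grow at most logarithmically in the number $n$ of nodes. We prove an explicit error bound and a limit theorem that assume no bound on $Q_n$ or on the privacy parameter $\varepsilon_n$. For parameters spread regularly over a growing symmetric interval and $\varepsilon_n\le1$, the estimator is uniformly consistent if and only if
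$Q_n=o(\min\{n^{1/2}\varepsilon_n^{1/3},(n\varepsilon_n)^{2/3},n\varepsilon_n/\log n\})$.
Within this range, the classical normal limit holds if and only if
$Q_n=o(\min\{n^{1/3},(n\varepsilon_n)^{2/5},n\varepsilon_n^2\})$.
We also find the limit law between the two thresholds. It involves an explicit bias and a Gaussian process generated by the accumulated privacy noise.
\end{abstract}

\section{Introduction}

The ties recorded in a network are often confidential, and so are their strengths. Differential privacy [\citet{Dwork}] limits what a published statistic can reveal about a single record, and edge differential privacy [\citet{Nissim}] takes that record to be one tie. Privacy is obtained by adding noise, so one needs to know for which networks, and at which noise levels, inference remains valid.

The $\beta$-model gives each node one parameter and has the degree sequence as its sufficient statistic. \citet{CDS} proved that the maximum likelihood estimator (MLE) is uniformly consistent, \citet{Rinaldo} studied its existence, and \citet{YanXu} obtained its normal limit. Weighted edges were treated by \citet{Hillar} and \citet{YZQ}. For sparse binary networks, \citet{Shao} analysed a regularized MLE, and \citet{Feng} proposed a cycle counting estimator for the case in which all edge probabilities tend to zero.

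Inference from noisy degrees was developed by \citet{Karwa}, who denoise the released sequence first. The closest work to this paper is \citet{Fan}. They take weights in $\{0,\dots,q-1\}$ and solve the moment equations without denoising. Assuming $|\alpha_i+\alpha_j|\le Q_n$ and $\varepsilon_n\ge4\sqrt{\log n}$, they obtain the uniform rate $e^{3Q_n}\sqrt{\log n/n}$ when $e^{Q_n}=o((n/\log n)^{1/12})$, and asymptotic normality when $e^{Q_n}=o(n^{1/18}/(\log n)^{1/9})$. Related results cover directed and two-mode networks [\citet{Yan21}, \citet{Wang}], sub-Gamma noise [\citet{Luo}] and covariates [\citet{Yan23}]. For bounded parameters, \citet{Chang} found a phase transition when the edges themselves are perturbed, and \citet{Mandal} studied the minimax $\ell_2$ risk. To our knowledge, the available uniform consistency theorems all require $Q_n=O(\log n)$. An argument that treats every edge like the least informative one cannot do better, because $ne^{-Q_n}$ must then diverge.

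In this paper, we replace $Q_n$ by a one-dimensional integral that describes how the parameters are placed on the real line. Theorems \ref{th1} and \ref{th2} give consistency and the limit law in terms of this integral, for arbitrary parameter vectors. They contain both theorems of \citet{Fan}, raise the exponents $1/12$ and $1/18$ to $1$ and $1/2$, and allow $\varepsilon_n\to0$. The main gain is that $Q_n$ may now grow polynomially. For regularly spread parameters, Theorems \ref{th3} and \ref{th4} give necessary and sufficient conditions for consistency and for the normal limit, and they determine the limit law whenever the estimator is consistent. At a fixed privacy level the two conditions are $Q_n=o(n^{1/2})$ and $Q_n=o(n^{1/3})$.

Several ideas in the proofs come from earlier work. We start from a diagonal approximation to the inverse information matrix, as in \citet{YanXu} and \citet{Fan}. Reading this matrix as an electrical network follows work on the Bradley--Terry model [\citet{Chen}, \citet{Han}]. In particular, \citet{Han} expand around a one-step approximation, and they bound the $\ell_1$ deviation of a voltage from its median by testing against truncations. Lemma \ref{lem:key} is an argument of that kind. It uses the product structure of $e^{-|\alpha_i+\alpha_j|}$ to obtain a local bound with no logarithmic loss. The vectors $\chi_t$ below correspond to the degree inequalities used by \citet{Rinaldo}. The bias we find is of incidental parameter type [\citet{Neyman}, \citet{Graham}].

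Section \ref{s2} sets up the model and states the theorems. Section \ref{s3} evaluates the conditions in three examples, and Section \ref{s4} lists what remains open. The proofs are in Section \ref{s5}.

\section{Main Results}\label{s2}

\subsection{Notations}

The number $q\ge2$ of weight levels is fixed, and $n\ge3$. The letters $c,C$ denote positive constants that depend only on $q$, and also on the density $f$ when Definition \ref{def:reg} is in force. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ for $a\lesssim b\lesssim a$. The usual vector norms are $\|\cdot\|_2$ and $\|\cdot\|_\infty$, and $\sgn(0)=0$. The parameter vector may change with $n$, and limits are taken as $n\to\infty$. A random sequence has \emph{exact order} $a_n$ if it is $O_p(a_n)$ and is not $o_p(a_n)$ along any subsequence.

\subsection{Edge Differential Privacy}

Consider an undirected graph on $n$ nodes with weights $a_{ij}=a_{ji}\in\{0,\dots,q-1\}$, $i\neq j$, and degrees $d_i=\sum_{j\ne i}a_{ij}$. Two graphs are neighbors if they differ by one unit in one weight.

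\begin{definition}
A mechanism $\mathcal Q$ is $\varepsilon$-edge differentially private if $\mathcal Q(E\mid G)\le e^{\varepsilon}\mathcal Q(E\mid G')$ for all neighbors $G,G'$ and all sets $E$ of outputs.
\end{definition}

The curator releases $\bar d=d+e$, where $e_1,\dots,e_n$ are independent of each other and of the graph, and
\[
P(e_i=m)=\frac{1-\lambda}{1+\lambda}\lambda^{|m|}\quad(m\in\mathbb Z),\qquad \lambda=e^{-\varepsilon_n/2},\qquad \sigma^2:=\Var(e_i)=\frac{2\lambda}{(1-\lambda)^2}.
\]
This release is $\varepsilon_n$-edge differentially private [\citet{Karwa}, Lemma 1]. To hide an arbitrary change of one weight, replace $\varepsilon_n$ by $\varepsilon_n/(q-1)$ throughout. We always have $\sigma\le\sqrt8/\varepsilon_n$, and $\sigma\asymp1/\varepsilon_n$ when $\varepsilon_n\le1$. We allow $\varepsilon_n=\infty$, so the results also cover the MLE.

\subsection{Estimation}

Let $\psi(t)=\log\sum_{a=0}^{q-1}e^{at}$, $u=\psi'$ and $v=\psi''$. In the generalized $\beta$-model with parameter $\alpha\in\mathbb R^n$, the weights $a_{ij}$, $i<j$, are independent and
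\[
P(a_{ij}=a)=\exp\{a\theta_{ij}-\psi(\theta_{ij})\},\qquad \theta_{ij}=\alpha_i+\alpha_j .
\]
The covariance matrix $V$ of $d$ has entries $v_{ij}=v(\theta_{ij})$ for $i\ne j$ and $v_{ii}=\sum_{j\ne i}v_{ij}$. The Z-estimator $\hat\alpha$ of \citet{Fan} is the solution of $F(\hat\alpha)=0$, where
\[
F_i(x)=\bar d_i-\sum_{j\ne i}u(x_i+x_j),\qquad i=1,\dots,n .
\]
There is at most one solution, since $F$ is the gradient of a strictly concave function. If there is none, we set $\|\hat\alpha-\alpha\|_\infty=\infty$. The first approximation to $\hat\alpha_i-\alpha_i$ and its variance are
\[
\zeta_i=\frac{\bar d_i-E d_i}{v_{ii}},\qquad \tau_i=\frac1{v_{ii}}+\frac{\sigma^2}{v_{ii}^2}.
\]

\subsection{Consistency and Asymptotic Normality}

Two quantities govern the error. The first measures the fluctuations at single nodes. Let $v_{(1)}\le\dots\le v_{(n)}$ be the ordered values of the $v_{ii}$, and put
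\[
\ell_n=\max_{1\le m\le n}\frac{\log(m+1)}{v_{(m)}},\qquad \rho_n=\sqrt{\ell_n}+\sigma\ell_n .
\]
The second measures how errors accumulate. An edge is informative mainly when $\alpha_i$ is near $-\alpha_j$, so a large parameter is tied to the origin through a chain of intermediate ones. Define
\[
M=\max\big\{0,\ \min(\max_i\alpha_i,\,-\min_i\alpha_i)\big\},\qquad N(t)=\#\{i:|\alpha_i|>t\},
\]
\[
A(t)=\sum_{i=1}^n e^{-|t-\alpha_i|},\qquad p_i(t)=\frac{e^{-|t-\alpha_i|}}{A(t)},\qquad R(t)=\frac1{A(t)A(-t)} .
\]
Here $A(t)$ counts the parameters near $t$, and $R(t)$ acts as a resistance per unit length. Finally, let
\[
\kappa(t)=\Big\{\sum_ip_i(t)^2\tau_i\Big\}^{1/2},\qquad S(t)=\sqrt{R(t)}+\sigma R(t)\sqrt{N(t)},
\]
\begin{equation}\label{eq:delta}
\delta_n=\int_{-M-1}^{M+1}\Big\{\sum_ip_i(t)\tau_i+\kappa(t)\Big\}dt+\int_0^MS(t)\,dt .
\end{equation}

\begin{theorem}\label{th1}
Let $\alpha\in\mathbb R^n$ and $\varepsilon_n\in(0,\infty]$ be arbitrary.

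(i) If $\rho_n+\delta_n\to0$, then $\hat\alpha$ exists with probability tending to one, and
\[
\|\hat\alpha-\alpha\|_\infty=O_p(\rho_n+\delta_n).
\]

(ii) Let $\rho_n^*=\rho_n+\sup_{0\le t<M}S(t)$, where an empty supremum is zero. If $v_{(1)}\ge1$, then
\[
P\big(\|\hat\alpha-\alpha\|_\infty\ge c\min\{1,\rho_n^*\}\big)\ge c .
\]
\end{theorem}

\begin{remark}\label{rem1}
Since $\tau_i\lesssim\rho_n^2$, we have $\delta_n\lesssim(M+1)\rho_n^*$ whenever $\rho_n\le1$. The two bounds therefore agree within a factor of order $M+1$ for every parameter vector. Theorem \ref{th3} gives a class with $M\to\infty$ on which the upper bound is exact.
\end{remark}

Next we give the limit law. For $\vartheta\in[0,1]$, let $\mathcal T_\vartheta$ be the law of $\sqrt{1-\vartheta}\,U+\sqrt\vartheta\,W$, where $U$ is standard normal and $W$ is an independent centered Laplace variable with variance one.

\begin{theorem}\label{th2}
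Assume $\rho_n+\delta_n\to0$. For every sequence of nodes $k$,
\[
\hat\alpha_k-\alpha_k=\zeta_k+O_p(\tau_k+\delta_n).
\]
Fix $r\ge1$, and suppose that $\delta_n^2=o(\tau_k)$ and $\sigma^2/(v_{kk}+\sigma^2)\to\vartheta_k$ for $k\le r$. Then
\[
\big(\tau_k^{-1/2}(\hat\alpha_k-\alpha_k)\big)_{k\le r}\xrightarrow{d}\mathcal T_{\vartheta_1}\otimes\dots\otimes\mathcal T_{\vartheta_r}.
\]
In particular, if every $\vartheta_k$ is zero, then
\begin{equation}\label{eq:clt}
\big(v_{kk}^{1/2}(\hat\alpha_k-\alpha_k)\big)_{k\le r}\xrightarrow{d}N_r(0,I_r).
\end{equation}
\end{theorem}

\subsection{Sharp Thresholds for Widely Spread Parameters}

\begin{definition}\label{def:reg}
Let $f$ be a continuous, strictly positive probability density on $[-1,1]$. Let $L=L_n\to\infty$ and $\nu=n/L\to\infty$. The parameters are \emph{regularly spread} if they lie in $[-L,L]$ and
\begin{equation}\label{eq:reg}
\sup_I\Big|\frac{\#\{i:\alpha_i\in I\}}{\nu}-\int_If(t/L)\,dt\Big|\to0,
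\end{equation}
where $I$ ranges over the subintervals of $[-L,L]$ of length at most one.
\end{definition}

Write $\bar\alpha_i=\alpha_i/L$. Condition \eqref{eq:reg} holds when the $\bar\alpha_i$ are the $i/n$-quantiles of $f$, listed in any order. By Bernstein's inequality, it also holds almost surely for independent draws from $f$ when $L=o(n/\log n)$. For regularly spread parameters $\max_{i\ne j}|\theta_{ij}|\sim2L$. Put $\bar\varepsilon_n=\min\{\varepsilon_n,1\}$.

\begin{theorem}\label{th3}
Let the parameters be regularly spread. Then
\begin{equation}\label{eq:rates}
\rho_n\asymp\sqrt{\frac{L\log n}{n}}+\frac{\sigma L\log n}{n},\qquad
\delta_n\asymp\frac{L^2}{n}+\frac{\sigma^2L^3}{n^2}+\frac{\sigma L^3}{n^{3/2}} .
\end{equation}
Moreover, $\|\hat\alpha-\alpha\|_\infty=o_p(1)$ if and only if
\begin{equation}\label{eq:cons}
L=o\Big(\min\Big\{n^{1/2}\bar\varepsilon_n^{\,1/3},\ (n\bar\varepsilon_n)^{2/3},\ \frac{n\bar\varepsilon_n}{\log n}\Big\}\Big).
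\end{equation}
In that case $\|\hat\alpha-\alpha\|_\infty$ has exact order $\rho_n+\delta_n$.
\end{theorem}

The last theorem describes the error throughout the region \eqref{eq:cons}. Let $J_q=2\pi^2(q-1)/(3q)$. For $x,s\in[-1,1]$, define
\[
\mu_n(x)=\frac{3qL}{4\pi^2}\int_{-x}^{x}\Big\{\frac1{(q-1)\nu f(t)}+\frac{\sigma^2}{(q-1)^2\nu^2f(t)^2}\Big\}dt,
\]
\[
\Phi(x,s)=\frac{\sgn(xs)}{J_q}\int_0^{\min(|x|,|s|)}\frac{dt}{f(t)f(-t)},\qquad
G_n(x)=\frac1{\sigma\sqrt n}\sum_{i=1}^n\Phi(x,\bar\alpha_i)e_i .
\]
The first integral is oriented, so $\mu_n$ is odd, and we set $G_n=0$ if $\sigma=0$. Let $G$ be the centered Gaussian process with covariance $\int_{-1}^1\Phi(x,s)\Phi(x',s)f(s)\,ds$.

\begin{theorem}\label{th4}
Let the parameters be regularly spread, and assume \eqref{eq:cons}. Fix $r\ge1$, and suppose that $\bar\alpha_k\to\beta_k\ne0$ for $k\le r$.

(i) For $k\le r$,
\begin{equation}\label{eq:exp}
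\hat\alpha_k-\alpha_k=\zeta_k+\mu_n(\bar\alpha_k)+\frac{\sigma L^3}{n^{3/2}}G_n(\bar\alpha_k)+o_p(\delta_n).
\end{equation}

(ii) If $n\sigma^2\to\infty$ and $\sigma^2/(v_{kk}+\sigma^2)\to\vartheta_k$, then $(\tau_k^{-1/2}\zeta_k)_{k\le r}$ and $(G_n(\bar\alpha_k))_{k\le r}$ converge jointly in law to two independent vectors, distributed as $\mathcal T_{\vartheta_1}\otimes\dots\otimes\mathcal T_{\vartheta_r}$ and $(G(\beta_k))_{k\le r}$. If $n\sigma^2$ is bounded, the term containing $G_n$ is $o_p(\delta_n)$.

(iii) The normal limit \eqref{eq:clt} holds if and only if
\begin{equation}\label{eq:norm}
L=o\big(\min\{n^{1/3},\ (n\bar\varepsilon_n)^{2/5},\ n\bar\varepsilon_n^{\,2}\}\big).
\end{equation}
\end{theorem}

\begin{remark}
The bias $\mu_n$ pushes the estimates away from zero. For $q=2$, uniform $f$ and $\sigma=0$, it equals $6L\alpha_k/(\pi^2n)$. The term containing $G_n$ collects the noise added at all nodes. When it dominates, the errors at different nodes remain correlated in the limit.
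\end{remark}

\section{Examples}\label{s3}

\subsection{A Uniform Bound on the Parameters}

We first return to the parameter space of \citet{Fan}.

\begin{corollary}\label{cor1}
Suppose that $|\alpha_i+\alpha_j|\le Q_n$ for all $i\ne j$. If $e^{Q_n}=o(n\bar\varepsilon_n/\log n)$, then
\[
\|\hat\alpha-\alpha\|_\infty=O_p\Big(\sqrt{\frac{e^{Q_n}\log n}{n}}+\frac{e^{Q_n}\log n}{n\varepsilon_n}\Big)=o_p(1).
\]
If $e^{Q_n}=o(\min\{\sqrt n/\log n,\ n\varepsilon_n^2\})$, then \eqref{eq:clt} holds.
\end{corollary}

When all $\alpha_i$ equal $-Q_n/2$ and $v_{(1)}\ge1$, Theorem \ref{th1}(ii) shows that the first condition is necessary.

\subsection{Parameters Bounded on One Side}

The condition $M=O(1)$ says that the parameters are bounded above or bounded below. It covers sparse networks with nonpositive parameters and arbitrary degree heterogeneity, as well as the simulation design of \citet{Fan}.

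\begin{corollary}\label{cor2}
Suppose that $M=O(1)$ and $v_{(1)}\ge1$. Then $\|\hat\alpha-\alpha\|_\infty=o_p(1)$ if and only if $\rho_n\to0$, and in that case the error has exact order $\rho_n$.
\end{corollary}

\subsection{A Polynomial Range}

Take regularly spread parameters with $\varepsilon_n=n^{-a}$ and $L=n^b$, where $a\ge0$ and $0<b<1$. The estimator is uniformly consistent exactly when
\[
b<\min\{1/2-a/3,\ 2(1-a)/3\}.
\]
Within this region, \eqref{eq:clt} holds for the nodes in Theorem \ref{th4} exactly when
\[
b<\min\{1/3,\ 2(1-a)/5,\ 1-2a\}.
\]
Table \ref{tab1}, obtained from \eqref{eq:exp}, shows that each source of error can dominate.

\begin{table}[ht]
\centering
\caption{The error at a node with $\bar\alpha_k\to\beta_k\ne0$.}\label{tab1}
\begin{tabular}{llll}
\toprule
$(a,b)$ & Order & Leading source & Limit\\
\midrule
$(0,1/4)$ & $n^{-3/8}$ & the degree of the node & normal\\
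$(1/2,1/10)$ & $n^{-2/5}$ & the noise at the node & Laplace\\
$(0,2/5)$ & $n^{-1/5}$ & accumulated bias & nonzero constant\\
$(1/3,1/3)$ & $n^{-1/6}$ & accumulated noise & normal, correlated across nodes\\
\bottomrule
\end{tabular}
\end{table}

\section{Summary and Future Study}\label{s4}

We have bounded the error of the non-denoised Z-estimator without assuming a bound on the parameters. The condition $\rho_n+\delta_n\to0$ is sufficient for uniform consistency in general. It is also necessary for regularly spread parameters, and for parameters bounded on one side with $v_{(1)}\ge1$. For regularly spread parameters we have also found the limit law throughout the region of consistency.

Three questions remain open. For a general parameter vector, our upper and lower bounds may differ by a factor $M+1$. Our necessary conditions concern this estimator and this mechanism, so a bias correction or a different release may enlarge the region \eqref{eq:cons}. Finally, our constants depend on $q$, and we have not treated a growing number of weight levels.

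\section{Appendix: Proofs}\label{s5}

We begin with some elementary facts. The symmetry $a\mapsto q-1-a$ gives $u(t)+u(-t)=q-1$, so $v$ is even. Both $u(t)$ and $v(t)$ are positive and asymptotic to $e^t$ as $t\to-\infty$. Also, $v'$ and $v''$ are the third and fourth cumulants of a variable in $[0,q-1]$ with variance $v$. Hence
\begin{equation}\label{eq:v}
v(t)\asymp u(-|t|)\asymp e^{-|t|},\qquad |v'|\le(q-1)v,\qquad |v''|\lesssim v .
\end{equation}

Call a symmetric matrix $B=(b_{ij})$ \emph{admissible} if $b_{ii}=\sum_{j\ne i}b_{ij}$ and $|\log(b_{ij}/v_{ij})|\le4(q-1)$ for $i\ne j$. Such a matrix satisfies
\begin{equation}\label{eq:form}
x^TBx'=\sum_{i<j}b_{ij}(x_i+x_j)(x_i'+x_j'),
\end{equation}
and is therefore positive definite. If $\|x\|_\infty,\|x'\|_\infty\le2$, integrating the Jacobian along a segment gives
\begin{equation}\label{eq:mv}
F(\alpha+x)-F(\alpha+x')=B(x,x')(x'-x).
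\end{equation}
The matrix $B(x,x')$ is continuous in $(x,x')$. It is admissible, because \eqref{eq:v} gives
\begin{equation}\label{eq:close}
|\log(b_{ij}/v_{ij})|\le2(q-1)\max\{\|x\|_\infty,\|x'\|_\infty\}.
\end{equation}

Write $y=F(\alpha)=\bar d-Ed$ and $\Delta=\hat\alpha-\alpha$. Since $\Cov(y)=V+\sigma^2I$ and $x^TVx\le2\sum_iv_{ii}x_i^2$, every fixed $x$ satisfies
\begin{equation}\label{eq:cov}
E(x^T\zeta)^2\le2\sum_ix_i^2\tau_i .
\end{equation}
Summing geometric series gives, for $|s|<\varepsilon_n/2$ and $b\ge0$,
\begin{equation}\label{eq:noise}
E\exp(se_i)=\frac1{1-\sigma^2(\cosh s-1)},\qquad Ee_i^4=\sigma^2+6\sigma^4,\qquad P(e_i\ge b)\ge\tfrac12\lambda^{b+1}.
\end{equation}
We assume $v_{(1)}\ge1$ from now on. Where this is not a hypothesis, $v_{(1)}\to\infty$.

\subsection{Proof of Theorem \ref{th1}}

We prepare the proof in three steps.

\medskip\noindent\textbf{Step 1}: we determine the size of $\|\zeta\|_\infty$.

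\begin{lemma}\label{lem:max}
If $\ell_n\le1$, then $\|\zeta\|_\infty=O_p(\rho_n)$. In all cases, $P(\|\zeta\|_\infty\ge c\min\{1,\rho_n\})\ge c$.
\end{lemma}

\begin{proof}
By \eqref{eq:v}, for $|s|\le2$,
\begin{equation}\label{eq:cgf}
\log E\exp\{s(a_{ij}-Ea_{ij})\}=\psi(\theta_{ij}+s)-\psi(\theta_{ij})-su(\theta_{ij})\asymp s^2v_{ij}.
\end{equation}
With \eqref{eq:noise}, this gives $\log E\exp(sy_i)\lesssim s^2(v_{ii}+\sigma^2)$ for $|s|\le1/(1+\sigma)$. Suppose $\ell_n\le1$. Let $i$ be the node of rank $m$, and put $l=\log(m+1)$ and $s=l/(v_{ii}\rho_n)$. Then $s\le\ell_n/\rho_n\le1/(1+\sigma)$ and $s^2v_{ii}\le l$. Chernoff's bound gives $P(|\zeta_i|>K\rho_n)\le2(m+1)^{C-K}$. The sum over $m$ tends to zero as $K\to\infty$, which proves the first claim.

For the second claim, let $m$ attain the maximum in $\ell_n$, and put $l=\log(m+1)$. Let $I_0$ be the set of the $m$ nodes of lowest rank, so that $v_{ii}\ell_n\le l$ on $I_0$. We use the following observation twice. Suppose $y_i=X_i+X_i'$ on a set $I$ with $|I|\ge m/2$, where the $X_i$ are independent of each other and of the family $(X_i')$. If both $P(X_i\ge bv_{ii})$ and $P(X_i\le-bv_{ii})$ are $\gtrsim1/m$, then conditioning on $(X_i')$ gives $P(\|\zeta\|_\infty\ge b)\gtrsim1$.

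If $\sigma\ge1$, take $I=I_0$ and $X_i=e_i$. Since $\lambda\ge\exp(-\sqrt2/\sigma)$, \eqref{eq:noise} shows that $b=\sigma\ell_n/2$ is allowed.

Now let $\sigma$ be arbitrary. Split the nodes into two sets so as to maximize the sum of the $v_{ij}$ across the split. Every node then has at least half of $v_{ii}$ across, since otherwise it could be moved. One side contains a subset $I$ of $I_0$ with $|I|\ge m/2$. For $i\in I$, let $X_i$ be the sum of $a_{ij}-Ea_{ij}$ over the other side. By \eqref{eq:cgf}, $\Psi(s):=\log E\exp(sX_i)\asymp s^2v_{ii}$ for $|s|\le2$. Take $s=\pm c_1\min\{1,\sqrt{l/v_{ii}}\}$, with $c_1\le1$ so small that $\Psi(2s)\le l$. Then $\Psi(s)\gtrsim1$, and the Paley--Zygmund inequality for $\exp(sX_i)$ gives
\[
P\{sX_i\ge\Psi(s)/2\}\ge(1-e^{-\Psi(s)/2})^2e^{-\Psi(2s)}\gtrsim1/m .
\]
Thus some $b\asymp\min\{1,\sqrt{\ell_n}\}$ is allowed. The larger of the available values of $b$ is $\gtrsim\min\{1,\rho_n\}$.
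\end{proof}

\noindent\textbf{Step 2}: we describe the inverse of an arbitrary admissible matrix. Let $t_i$ be the point of $[-M,M]$ nearest to $\alpha_i$. For $t\ge0$, let $\chi_t$ be the vector with entries
\[
\chi_{t,i}=\sgn(\alpha_i)1\{|\alpha_i|>t\}.
\]
The function $\log A$ is $1$-Lipschitz, so $\log p_i$, $\log R$ and $\log\kappa$ are $2$-Lipschitz. The triangle inequality gives, for all $i,j$ and $t$,
\begin{equation}\label{eq:prod}
p_i(t)p_j(-t)\le R(t)e^{-|\theta_{ij}|},
\end{equation}
with equality when $t$ lies in the closed interval between $\alpha_i$ and $-\alpha_j$.

\begin{lemma}\label{lem:prof}
For $i\ne j$ and $t\ge0$,
\begin{gather}
v_{ii}R(t_i)\asymp p_i(t_i),\qquad v_{ij}/v_{ii}\asymp p_j(-t_i),\label{eq:row}\\
R(t)|(V\chi_t)_i|\lesssim p_i(t)+p_i(-t),\qquad R(t)\,\chi_t^TV\chi_t\lesssim1.\label{eq:cut}
\end{gather}
\end{lemma}

\begin{proof}
If $\alpha_i>M$, the definition of $M$ forces $-\alpha_j\le M$ for all $j$. The case $\alpha_i<-M$ is symmetric. So $t_i$ always lies between $\alpha_i$ and $-\alpha_j$, and \eqref{eq:prod} is an equality at $t=t_i$. Sum this equality over all $j$. As $e^{-|\theta_{ii}|}\le1\le v_{ii}$, we have $\sum_je^{-|\theta_{ij}|}\asymp v_{ii}$, and \eqref{eq:row} follows.

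Next, $\chi_{t,i}+\chi_{t,j}$ vanishes unless $t$ or $-t$ lies between $\alpha_i$ and $-\alpha_j$. Therefore
\[
R(t)v_{ij}|\chi_{t,i}+\chi_{t,j}|\lesssim p_i(t)p_j(-t)+p_i(-t)p_j(t).
\]
Summing over $j$, and then over $i$, gives \eqref{eq:cut}.
\end{proof}

In the next two lemmas, $B$ is admissible, $g$ is the $k$th column of $B^{-1}$, and $v_{(1)}\ge C_0$ for a sufficiently large constant $C_0$.

\begin{lemma}\label{lem:key}
For every real $t$,
\[
\omega(t):=\sum_{i,j}p_i(t)p_j(-t)|g_i+g_j|\lesssim R(t).
\]
\end{lemma}

\begin{proof}
For real $s$, the function $\phi(x)=\sgn(x-s)+\sgn(x+s)$ is odd and nondecreasing. By \eqref{eq:form},
\[
\sum_{i<j}b_{ij}(g_i+g_j)\{\phi(g_i)+\phi(g_j)\}=\phi(g_k)\le2,
\]
and every summand is nonnegative. Draw independent indices $I$ and $J$ from $p(t)$ and $p(-t)$, and put $X=g_I$ and $Y=-g_J$. Let $\Lambda=\sum_ie^{-2|\alpha_i|}|g_i|$, which accounts for the event $I=J$. By \eqref{eq:prod},
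\begin{equation}\label{eq:level}
\begin{split}
E\big[(X-Y)\{\sgn(X-s)-\sgn(Y-s)\}\big]&\le E\big[(X-Y)\{\phi(X)-\phi(Y)\}\big]\\
&\lesssim(1+\Lambda)R(t).
\end{split}
\end{equation}
Let $s$ be a median of $X$. Given $Y>s$, we have $X\le s$ with probability at least $1/2$, and the case $Y<s$ is symmetric. So the left side of \eqref{eq:level} is at least $\frac12E|Y-s|$. In the same way, a median $s'$ of $Y$ satisfies $E|X-s'|\lesssim(1+\Lambda)R(t)$. A median minimizes the mean absolute deviation, so $E|X-s|\le E|X-s'|$. Hence
\begin{equation}\label{eq:om}
\omega(t)=E|X-Y|\le E|X-s|+E|Y-s|\lesssim(1+\Lambda)R(t).
\end{equation}

It remains to bound $\Lambda$. Averaging $2|g_i|\le|g_i+g_j|+|g_i+g_l|+|g_j+g_l|$ gives $\sum_ip_i(0)|g_i|\le\frac32\omega(0)$. Also $v_{ii}\lesssim A(-\alpha_i)\le e^{|\alpha_i|}A(0)=1/p_i(0)$. By \eqref{eq:om},
\[
\Lambda=\frac1{R(0)}\sum_ip_i(0)^2|g_i|\lesssim\frac{1+\Lambda}{v_{(1)}} .
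\]
For $C_0$ large enough this gives $\Lambda\le1$.
\end{proof}

\begin{lemma}\label{lem:green}
There is an odd, locally Lipschitz function $\gamma$ with $|\gamma'|\lesssim R$ almost everywhere such that, for every $i$,
\begin{gather}
\big|g_i-1\{i=k\}/b_{kk}-\gamma(t_i)\big|\lesssim R(t_i),\label{eq:g1}\\
\sum_{j\ne i}v_{ij}|g_i+g_j|\lesssim1\{i=k\}+p_i(t_i).\label{eq:g2}
\end{gather}
\end{lemma}

\begin{proof}
Put $\bar g(t)=\sum_ip_i(t)g_i$ and $\gamma(t)=\{\bar g(t)-\bar g(-t)\}/2$. Almost everywhere $\sum_ip_i'=0$ and $|p_i'|\le2p_i$. By Jensen's inequality,
\[
|\bar g'(t)|=\Big|\sum_ip_i'(t)\{g_i+\bar g(-t)\}\Big|\le2\omega(t).
\]
Lemma \ref{lem:key} now gives $|\gamma'|\lesssim R$. Jensen's inequality also gives $|\bar g(t)-\gamma(t)|\le\omega(t)/2$ and $\sum_jp_j(-t)|g_j+\bar g(t)|\le\omega(t)$. Together with \eqref{eq:row}, these yield
\begin{equation}\label{eq:nb}
\sum_{j\ne i}\frac{v_{ij}}{v_{ii}}|g_j+\gamma(t_i)|\lesssim R(t_i).
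\end{equation}
The $i$th equation of the system defining $g$ reads
\[
g_i-\frac{1\{i=k\}}{b_{kk}}-\gamma(t_i)=-\sum_{j\ne i}\frac{b_{ij}}{b_{ii}}\{g_j+\gamma(t_i)\},
\]
so \eqref{eq:g1} follows. For \eqref{eq:g2}, write $|g_i+g_j|\le|g_i-\gamma(t_i)|+|g_j+\gamma(t_i)|$ and apply \eqref{eq:g1}, \eqref{eq:nb} and \eqref{eq:row}.
\end{proof}

\noindent\textbf{Step 3}: we solve the estimating equations near $\alpha+\zeta$. Define
\[
z_i=\sum_{j\ne i}v_{ij}\zeta_j,\qquad h_{ij}=u(\theta_{ij}+\zeta_i+\zeta_j)-u(\theta_{ij})-v_{ij}(\zeta_i+\zeta_j),\qquad h_i=\sum_{j\ne i}h_{ij}.
\]
Then $z=V\zeta-y$, and the residual at $\alpha+\zeta$ is
\[
\xi:=F(\alpha+\zeta)=-z-h .
\]
If $\|\zeta\|_\infty\le1$, then $|h_{ij}|\lesssim v_{ij}(\zeta_i^2+\zeta_j^2)$ by \eqref{eq:v}. Put
\[
Z=\sum_ip_i(t_i)\zeta_i^2+\sum_iR(t_i)|z_i|+\int_0^MR(t)|\chi_t^Tz|\,dt .
\]

\begin{proposition}\label{prop:fix}
If $v_{(1)}\ge C_0$ and $\|\zeta\|_\infty+Z\le c$, then $\hat\alpha$ exists and, for every $k$,
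\[
|\Delta_k-\zeta_k|\lesssim\zeta_k^2+|z_k|/v_{kk}+Z .
\]
\end{proposition}

\begin{proof}
Let $B$ be admissible, and take $g$ and $\gamma$ from Lemma \ref{lem:green}. Since $\gamma$ is odd, $\gamma(t_i)=\int_0^M\gamma'(t)\chi_{t,i}\,dt$. By \eqref{eq:g1} and \eqref{eq:g2},
\begin{align*}
|g^Tz|&\lesssim\frac{|z_k|}{v_{kk}}+\sum_iR(t_i)|z_i|+\int_0^MR(t)|\chi_t^Tz|\,dt,\\
|g^Th|&\le\sum_{i<j}|g_i+g_j||h_{ij}|\lesssim\zeta_k^2+\sum_ip_i(t_i)\zeta_i^2 .
\end{align*}
Thus $|(B^{-1}\xi)_k|\lesssim\zeta_k^2+|z_k|/v_{kk}+Z$, uniformly over admissible $B$. Note that $|z_k|/v_{kk}\le\|\zeta\|_\infty$. For $c$ small, the continuous map $\eta\mapsto B(\zeta,\zeta+\eta)^{-1}\xi$ therefore sends the cube $\|\eta\|_\infty\le1$ into itself. By Brouwer's theorem it has a fixed point $\eta$. This point obeys the stated bound, and \eqref{eq:mv} gives $F(\alpha+\zeta+\eta)=0$.
\end{proof}

\begin{lemma}\label{lem:mom}
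For every $i$ and every $t\ge0$,
\[
(Ez_i^2)^{1/2}\lesssim v_{ii}\kappa(-t_i),\qquad R(t)\{E(\chi_t^Tz)^2\}^{1/2}\lesssim\kappa(t)+\kappa(-t)+S(t).
\]
Moreover, $EZ\lesssim\delta_n$ and $E|z_i|/v_{ii}\lesssim\delta_n$.
\end{lemma}

\begin{proof}
The first bound follows from \eqref{eq:cov} and \eqref{eq:row}. For the second, write $\chi_t^Tz=(V\chi_t)^T\zeta-\chi_t^Ty$, and use \eqref{eq:cov}, \eqref{eq:cut} and $\Var(\chi_t^Ty)=\chi_t^TV\chi_t+\sigma^2N(t)$.

By \eqref{eq:row}, the first two sums in $Z$ have total expectation $\lesssim\sum_ip_i(t_i)\{\tau_i+\kappa(-t_i)\}$. If $\log\varphi$ is $4$-Lipschitz, then $\varphi(t_i)\lesssim\int_{-M-1}^{M+1}\varphi$. Apply this to $p_i(t)$, to $p_i(t)\kappa(-t)$ and to $\kappa(-t)$, and use $\sum_ip_i=1$. Comparison with \eqref{eq:delta} gives the last two claims.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th1}]
(i) Since $\rho_n\to0$, we have $v_{(1)}\to\infty$. Lemmas \ref{lem:max} and \ref{lem:mom} give $\|\zeta\|_\infty=O_p(\rho_n)$ and $Z=O_p(\delta_n)$. The claim follows from Proposition \ref{prop:fix}.

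(ii) It suffices to consider outcomes with $\|\Delta\|_\infty\le1$. For these $y=B(0,\Delta)\Delta$, and \eqref{eq:form} gives $|x^Ty|\lesssim\|\Delta\|_\infty\sum_{i<j}v_{ij}|x_i+x_j|$ for every $x$. Coordinate vectors yield
\begin{equation}\label{eq:rev}
\|\zeta\|_\infty\lesssim\|\Delta\|_\infty .
\end{equation}
By Lemma \ref{lem:max}, the assertion holds with $\rho_n$ in place of $\rho_n^*$.

It remains to prove it with $S(t)$ in place of $\rho_n^*$, for each $0\le t<M$. Put $\Gamma=\chi_t^TV\chi_t$ and $\Sigma=\Var(\chi_t^Ty)=\Gamma+\sigma^2N(t)$. Then $0<\Gamma\lesssim1/R(t)$, and the choice $x=\chi_t$ gives $\|\Delta\|_\infty\gtrsim|\chi_t^Ty|/\Gamma$.

Whenever $\chi_{t,i}+\chi_{t,j}$ is nonzero, it has the sign of $\theta_{ij}$. Since $u(\theta)=q-1-u(-\theta)$, it follows that $\chi_t^Ty$ is an integer plus
\[
\sum_{i<j}|\chi_{t,i}+\chi_{t,j}|\,u(-|\theta_{ij}|)\asymp\Gamma .
\]
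If $\Sigma$ is below a small constant, this sum is at most $1/2$. Then $|\chi_t^Ty|\gtrsim\Gamma$ for every outcome, and so $\|\Delta\|_\infty\gtrsim1$.

Otherwise $\Sigma\gtrsim1$. The variable $\chi_t^Ty$ is a sum of independent centered terms, and \eqref{eq:noise} gives $E(\chi_t^Ty)^4\lesssim\Sigma+\Sigma^2\lesssim\Sigma^2$. By the Paley--Zygmund inequality, $|\chi_t^Ty|\ge\sqrt\Sigma/2$ with probability $\gtrsim1$. Since $\sqrt\Sigma/\Gamma\gtrsim S(t)$, the proof is complete.
\end{proof}

\subsection{Proof of Theorem \ref{th2}}

\begin{lemma}\label{lem:clt}
If $v_{kk}\to\infty$ and $\sigma^2/(v_{kk}+\sigma^2)\to\vartheta_k$ for $k\le r$, then $(\tau_k^{-1/2}\zeta_k)_{k\le r}\xrightarrow{d}\mathcal T_{\vartheta_1}\otimes\dots\otimes\mathcal T_{\vartheta_r}$.
\end{lemma}

\begin{proof}
We have $\tau_k^{-1/2}\zeta_k=(d_k-Ed_k+e_k)/\sqrt{v_{kk}+\sigma^2}$. Dropping the edges among the first $r$ nodes changes each numerator by $O(1)$ and makes the coordinates independent. Lindeberg's theorem gives $(d_k-Ed_k)/\sqrt{v_{kk}}\xrightarrow{d}N(0,1)$. If $\vartheta_k=0$, the noise is negligible. If $\vartheta_k>0$, then $\sigma\to\infty$, and \eqref{eq:noise} gives $E\exp(se_k/\sigma)\to(1-s^2/2)^{-1}$ for $|s|\le1$. This is the moment generating function of $W$.
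\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th2}]
The expansion follows from Proposition \ref{prop:fix}, Lemma \ref{lem:mom} and $E\zeta_k^2=\tau_k$. Since $\tau_k\to0$ and $\delta_n^2=o(\tau_k)$, the remainder is $o_p(\sqrt{\tau_k})$. Lemma \ref{lem:clt} gives the limit. If $\vartheta_k=0$, then $v_{kk}\tau_k\to1$, which gives \eqref{eq:clt}.
\end{proof}

\subsection{Proofs of Theorems \ref{th3} and \ref{th4}}

In this subsection the parameters are regularly spread and $n$ is large. Put $\tau=1/\nu+\sigma^2/\nu^2$. Every unit interval in $[-L,L]$ contains $\asymp\nu$ parameters. Hence $M=L-o(1)$ and, for $|t|\le L+1$,
\[
A(t)\asymp v_{ii}\asymp\nu,\qquad \tau_i\asymp\tau,\qquad R(t)\asymp\nu^{-2},\qquad \kappa(t)\asymp\sqrt{\tau/\nu}\le\tau .
\]
Also $N(t)\asymp n$ for $0\le t\le L/2$. It follows that
\begin{equation}\label{eq:dreg}
\delta_n\asymp L\tau+\sigma L\sqrt n/\nu^2,\qquad \kappa(\pm t)+S(t)\lesssim\delta_n/L\quad(0\le t\le L).
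\end{equation}
Together with $\ell_n\asymp\nu^{-1}\log n$, this proves \eqref{eq:rates}. Considering $\varepsilon_n\le1$ and $\varepsilon_n>1$ separately, we see that \eqref{eq:cons} is equivalent to $\rho_n+\delta_n\to0$. Likewise, \eqref{eq:norm} is equivalent to
\begin{equation}\label{eq:norm2}
\sigma^2=o(\nu)\quad\text{and}\quad\sqrt\nu\,\delta_n\to0 .
\end{equation}

We shall derive \eqref{eq:exp} from consistency alone, without assuming $\delta_n\to0$. This will give the necessity of \eqref{eq:cons}. Write $\|x\|_V=(x^TVx)^{1/2}$ and $\|b\|_*=\sup_{x\ne0}b^Tx/\|x\|_V$. Let $K=\lfloor L\rfloor$ and $s_m=mL/K$.

\begin{lemma}\label{lem:dual}
For every $b\in\mathbb R^n$,
\[
\|b\|_*^2\lesssim\frac{\|b\|_2^2}{\nu}+\frac1{\nu^2}\sum_{m=1}^{K-1}(\chi_{s_m}^Tb)^2 .
\]
\end{lemma}

\begin{proof}
Let $I_1=\{i:|\alpha_i|\le s_1\}$ and $I_m=\{i:s_{m-1}<|\alpha_i|\le s_m\}$ for $2\le m\le K$. Given $x$, put $\tilde x_i=x_i$ if $\alpha_i\ge0$, and $\tilde x_i=-x_i$ otherwise. Let $c_1=0$, and let $c_m$ be the mean of $\tilde x$ on $I_m$ for $m\ge2$.

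Split $I_m\cup I_{m+1}$ into the set $U^+$ where $\alpha_i\ge0$ and the rest $U^-$. Both have $\asymp\nu$ elements, and $v_{ij}\asymp1$ between them. The average of $(\tilde x_i-\tilde x_j)^2$ over $U^+\times U^-$ equals the sum of the two variances plus the squared difference of the two means. So, if $\bar c_m$ is the mean of $\tilde x$ on $I_m\cup I_{m+1}$,
\[
\nu\sum_{i\in I_m\cup I_{m+1}}(\tilde x_i-\bar c_m)^2\lesssim\sum_{i\in U^+,\,j\in U^-}v_{ij}(x_i+x_j)^2 .
\]
Within $I_1$ all $v_{ij}\asymp1$, and $\sum_{i<j}(x_i+x_j)^2\ge(|I_1|-2)\sum_ix_i^2$, with both sums over $I_1$. Hence $\nu\sum_{I_1}x_i^2\lesssim\|x\|_V^2$. Now compare $c_m$ and $c_{m+1}$ with $\bar c_m$ and sum over $m$. Each edge is used at most twice, so
\[
\nu\sum_{m=1}^K\sum_{i\in I_m}(\tilde x_i-c_m)^2+\nu^2\sum_{m=1}^{K-1}(c_{m+1}-c_m)^2\lesssim\|x\|_V^2 .
\]
Finally, $x=x'+\sum_{m<K}(c_{m+1}-c_m)\chi_{s_m}$, where $|x_i'|=|\tilde x_i-c_m|$ on $I_m$. Apply the Cauchy--Schwarz inequality to $b^Tx$.
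\end{proof}

Fix a sequence of nodes $k$, and put $w(t)=L\nu^{-2}\Phi(\bar\alpha_k,t/L)$ and $w_i=w(\alpha_i)$. The function $w$ is odd and Lipschitz, with
\[
w'(t)=\frac{\sgn(\alpha_k)1\{|t|<|\alpha_k|\}}{J_q\nu^2f(t/L)f(-t/L)} .
\]
In particular $|w_i+w_j|\lesssim|\theta_{ij}|/\nu^2$, which gives
\begin{equation}\label{eq:w}
\sum_{j\ne i}v_{ij}|w_i+w_j|\lesssim\nu^{-1},\qquad \sum_{j\ne i}v_{ij}(w_i+w_j)^2\lesssim\nu^{-3},\qquad \|w\|_V\lesssim\sqrt L/\nu .
\end{equation}
Call a point of $[-L,L]$ \emph{good} if its distance from $\{0,\pm\alpha_k,\pm L\}$ is at least $\sqrt L$. All but $o(n)$ of the $\alpha_i$, and all but $o(L)$ of the $s_m$, are good.

\begin{lemma}\label{lem:riem}
We have $|\chi_t^TVw|\lesssim1$ for all $t\ge0$. Uniformly over good $\alpha_i$ and good $t>0$,
\begin{gather*}
v_{ii}=(q-1)\nu f(-\bar\alpha_i)+o(\nu),\qquad (Vw)_i=o(1/\nu),\qquad \chi_t^TVw=\chi_{t,k}+o(1),\\
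\sum_{j\ne i}v'(\theta_{ij})(w_i+w_j)=-(q-1)\nu f(-\bar\alpha_i)w'(\alpha_i)+o(1/\nu).
\end{gather*}
\end{lemma}

\begin{proof}
We have $\int v=q-1$, $\int\theta v(\theta)d\theta=0$ and $\int\theta v'(\theta)d\theta=-(q-1)$. Two integrations by parts give
\[
\int\theta^2v(\theta)\,d\theta=4\int_0^\infty\psi(-t)\,dt=4\int_0^\infty\log\frac{1-e^{-qt}}{1-e^{-t}}\,dt=J_q .
\]

Consider first the three sums over $j$, divided by their scales $\nu$, $1/\nu$ and $1/\nu$. Fix $T>0$. By \eqref{eq:v}, the terms with $|\theta_{ij}|>T$ contribute $O(e^{-T/2})$. For the other terms, goodness and the uniform continuity of $f$ give $w_i+w_j=w'(\alpha_i)\theta_{ij}+o(\nu^{-2})$. By \eqref{eq:reg}, their sum may be replaced by an integral over $[-T,T]$ against $\nu f(-\bar\alpha_i)\,d\theta$, with normalized error $o(1)$. Letting $n\to\infty$ and then $T\to\infty$ proves these three expansions.

Next, \eqref{eq:form} and symmetry in $i,j$ give
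\[
\chi_t^TVw=\sum_{i\ne j}v_{ij}\big(1\{\alpha_i>t\}-1\{-\alpha_j>t\}\big)(w_i+w_j).
\]
In every nonzero term, $|\theta_{ij}|=|\alpha_i-t|+|\alpha_j+t|$. So the sum is $O(1)$, and the terms with $|\theta_{ij}|>T$ contribute $O(e^{-T/2})$. For good $t$, the same approximation in both indices shows that the sum equals, up to $o(1)$,
\[
\nu^2f(t/L)f(-t/L)w'(t)\iint_{ab<0}|a-b|\,v(a-b)\,da\,db .
\]
The double integral is $\int\theta^2v(\theta)d\theta=J_q$, so this expression is $\chi_{t,k}$.
\end{proof}

\begin{proposition}\label{prop:exp}
If $\|\Delta\|_\infty=o_p(1)$, then \eqref{eq:exp} holds for every sequence of nodes $k$.
\end{proposition}

\begin{proof}
By \eqref{eq:rev}, $\|\zeta\|_\infty=o_p(1)$. We work on the event that $\|\Delta\|_\infty$ and $\|\zeta\|_\infty$ are at most one. Put $\eta=\Delta-\zeta$ and $B=B(\zeta,\Delta)$. By \eqref{eq:mv} and \eqref{eq:close},
\begin{equation}\label{eq:eta}
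B\eta=\xi,\qquad \max_{i\ne j}|b_{ij}/v_{ij}-1|=o_p(1).
\end{equation}

First we bound $\|\eta\|_V$. Lemmas \ref{lem:mom} and \ref{lem:dual} and \eqref{eq:dreg} give $E\|z\|_*^2\lesssim\nu^2\delta_n^2/L$. By \eqref{eq:noise}, $E\zeta_i^4\lesssim\tau^2$. Since $h^Tx=\sum_{i<j}h_{ij}(x_i+x_j)$,
\[
\|h\|_*^2\le\sum_{i<j}\frac{h_{ij}^2}{v_{ij}}\lesssim\nu\sum_i\zeta_i^4=O_p(L\nu^2\tau^2).
\]
As $\|\eta\|_V^2\lesssim\eta^TB\eta\le\|\eta\|_V\|\xi\|_*$, we conclude that
\begin{equation}\label{eq:energy}
\|\eta\|_V=O_p(\nu\delta_n/\sqrt L).
\end{equation}

Second, we show that $\eta_k=w^T\xi+o_p(\delta_n)$. Put $\varpi_k=0$ and $\varpi_j=-b_{kj}/b_{kk}$ for $j\ne k$. The $k$th equation in \eqref{eq:eta} is $\eta_k=\xi_k/b_{kk}+\varpi^T\eta$. By Lemma \ref{lem:mom} and the bound on $h_{kj}$, its first term is $O_p(\tau)=o_p(\delta_n)$. We have $\sum_j\varpi_j=-1$ and $0\le-\varpi_j\lesssim e^{-|\theta_{kj}|}/\nu$. Hence $\|\varpi\|_2^2\lesssim1/\nu$ and $|\chi_t^T\varpi|\le1$, and $\chi_t^T\varpi=\chi_{t,k}+o(1)$ for good $t>0$. Lemma \ref{lem:riem} and \eqref{eq:w} give $\|Vw\|_2^2=o(n/\nu^2)$. Lemmas \ref{lem:dual} and \ref{lem:riem} now yield
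\[
\|Vw-\varpi\|_*^2=o(L/\nu^2).
\]
Using \eqref{eq:w}, \eqref{eq:eta} and \eqref{eq:energy}, we obtain
\[
|\varpi^T\eta-w^T\xi|\le\|Vw-\varpi\|_*\|\eta\|_V+\max_{i\ne j}|b_{ij}/v_{ij}-1|\,\|w\|_V\|\eta\|_V=o_p(\delta_n).
\]

Third, we evaluate
\[
w^T\xi=w^Te+w^T(d-Ed)-(Vw)^T\zeta-w^Th .
\]
The first term equals $\sigma L^3n^{-3/2}G_n(\bar\alpha_k)$. By \eqref{eq:cov} and \eqref{eq:w}, the next two are centered with variance $O(L\tau^2)$, so they are $o_p(\delta_n)$. For the last term, put $c_{ij}=-\frac12v'(\theta_{ij})(w_i+w_j)$ and $c_i=\sum_{j\ne i}c_{ij}$. By \eqref{eq:w}, $|c_i|\lesssim1/\nu$ and $\sum_{j\neq i}c_{ij}^2\lesssim\nu^{-3}$. Taylor's formula and \eqref{eq:v} give
\[
-w^Th=\sum_ic_i\zeta_i^2+\sum_i\zeta_i\sum_{j\ne i}c_{ij}\zeta_j+O\Big(\frac{\|\zeta\|_\infty}{\nu}\sum_i\zeta_i^2\Big).
\]
The remainder is $o_p(L\tau)$. By the Cauchy--Schwarz inequality and \eqref{eq:cov}, the double sum has mean absolute value $O(n\tau\nu^{-3/2})=o(L\tau)$. For $i\ne j$, the variables $y_i$ and $y_j$ share only one independent summand, so
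\[
\Cov(y_i^2,y_j^2)=\Var\{(a_{ij}-Ea_{ij})^2\}\lesssim v_{ij}.
\]
It follows that $\Var(\sum_ic_i\zeta_i^2)\lesssim\nu^{-2}(n\tau^2+n\nu^{-3})=o(L^2\tau^2)$. Therefore $-w^Th=\sum_ic_i\tau_i+o_p(\delta_n)$.

For good $\alpha_i$, Lemma \ref{lem:riem} gives the leading term of $\tau_i$, and also
\[
c_i=\frac{q-1}{2J_q}\cdot\frac{\sgn(\alpha_k)1\{|\alpha_i|<|\alpha_k|\}}{\nu f(\bar\alpha_i)}+o(1/\nu).
\]
The other nodes contribute $o(L\tau)$ to $\sum_ic_i\tau_i$. By \eqref{eq:reg}, the empirical distribution function of the $\bar\alpha_i$ converges uniformly to that of $f$. Since $(q-1)/(2J_q)=3q/(4\pi^2)$, we get $\sum_ic_i\tau_i=\mu_n(\bar\alpha_k)+o(L\tau)$. This proves \eqref{eq:exp}.
\end{proof}

\begin{proof}[\bf Proof of Theorems \ref{th3} and \ref{th4}]
Theorem \ref{th1}(i) gives the sufficiency of \eqref{eq:cons} and the upper bound on the error. Proposition \ref{prop:exp} then gives Theorem \ref{th4}(i).

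We next prove Theorem \ref{th4}(ii), without using \eqref{eq:cons}. Deleting the terms with $i\le r$ changes $G_n(\bar\alpha_k)$ by $O_p(n^{-1/2})$ and makes it independent of $\zeta_1,\dots,\zeta_r$. The covariances of the $G_n(\bar\alpha_k)$ converge to those of the $G(\beta_k)$, because $\Phi$ is continuous. By \eqref{eq:noise}, the fourth moments of the summands add up to $O(1/(n\sigma^2)+1/n)$. Lyapunov's theorem and Lemma \ref{lem:clt} give the joint limit. Furthermore,
\begin{equation}\label{eq:small}
\frac{\sigma L^3}{n^{3/2}}=\frac{\sigma\sqrt n}{\nu}\cdot\frac{L^2}{n},
\end{equation}
which is $o(\delta_n)$ when $n\sigma^2$ is bounded, while $G_n(\bar\alpha_k)=O_p(1)$ always.

For the converse statements, assume only that $\|\Delta\|_\infty=o_p(1)$. Take a node with $\bar\alpha_k\to\beta\ne0$, and put $a_n=\sqrt\tau+\delta_n$. Note that $|\mu_n(\bar\alpha_k)|\asymp L\tau$. Every subsequence has a further subsequence along which $\sigma^2/(v_{kk}+\sigma^2)\to\vartheta$ and
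\[
a_n^{-1}\big(\sqrt{\tau_k},\ \mu_n(\bar\alpha_k),\ \sigma L^3n^{-3/2}\big)\to(m_1,m_2,m_3)\ne(0,0,0).
\]
If $m_3>0$, then $n\sigma^2\to\infty$ by \eqref{eq:small}. Proposition \ref{prop:exp}, Lemma \ref{lem:clt} and the preceding paragraph give
\begin{equation}\label{eq:sub}
\Delta_k/a_n\xrightarrow{d}m_1T+m_2+m_3G(\beta).
\end{equation}
Here $T\sim\mathcal T_\vartheta$ is independent of the nondegenerate normal variable $G(\beta)$. The limit has no atom at zero, so $\Delta_k=o_p(1)$ forces $a_n\to0$. Theorem \ref{th1}(ii) gives $\rho_n\to0$, and \eqref{eq:cons} follows. By \eqref{eq:sub} and Theorem \ref{th1}(ii), $\|\Delta\|_\infty$ is neither $o_p(\delta_n)$ nor $o_p(\rho_n)$ along any subsequence. This completes the proof of Theorem \ref{th3}.

Finally, \eqref{eq:norm2} implies \eqref{eq:clt} by Theorem \ref{th2}. Conversely, suppose that \eqref{eq:clt} holds. Since the limit in \eqref{eq:sub} has no atom at zero, $a_n\sqrt{v_{kk}}$ is bounded. Along a further subsequence,
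\[
\sqrt{v_{kk}}\,\Delta_k\xrightarrow{d}m_1'T+m_2'+m_3'G(\beta),\qquad (m_1')^2=\lim(1+\sigma^2/v_{kk}),
\]
where $m_2'$ and $m_3'$ are the limits of $\sqrt{v_{kk}}\,\mu_n(\bar\alpha_k)$ and $\sqrt{v_{kk}}\,\sigma L^3n^{-3/2}$. This law must have mean zero and variance one. Hence $m_1'=1$ and $m_2'=m_3'=0$, which is \eqref{eq:norm2}.
\end{proof}

\subsection{Proofs of Corollaries \ref{cor1} and \ref{cor2}}

\begin{proof}[\bf Proof of Corollary \ref{cor1}]
Put $\nu_0=ne^{-Q_n}$ and $\tau_0=1/\nu_0+\sigma^2/\nu_0^2$. Under either hypothesis, $(1+\sigma)\log n/\nu_0\to0$, and so $Q_n\le\log n$ for large $n$. Since $v_{ii}\gtrsim\nu_0$, we have $\tau_i\lesssim\tau_0$ and
\[
\rho_n\lesssim\bar\rho_n:=\sqrt{\log n/\nu_0}+\sigma\log n/\nu_0\to0 .
\]

Comparing the two extreme parameters with a third one gives $M\le Q_n$. Let $|t|\le M$. If $M>0$, then $-t$ lies between the extreme parameters, so $|\alpha_j-t|\le Q_n$ for all other nodes $j$. If $M=0$, no two parameters have opposite signs, and $|\alpha_j|\le Q_n$ for all $j$. Thus $A(t)\gtrsim\nu_0$ for $|t|\le M+1$. On this range $\kappa(t)\lesssim\sqrt{\tau_0/\nu_0}\le\tau_0$ and $\sqrt{R(t)}\lesssim1/\nu_0\le\tau_0$.

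At most two nodes have $|\alpha_j|>Q_n/2$, so $N(t)\le2$ for $t\ge Q_n/2$. For $0\le t<Q_n/2$, the Cauchy--Schwarz inequality gives
\[
A(t)A(-t)\ge\Big(\sum_je^{-\max(t,|\alpha_j|)}\Big)^2\gtrsim n\nu_0 .
\]
In both cases $\sigma R(t)\sqrt{N(t)}\lesssim\sigma\nu_0^{-3/2}\le\tau_0$ for $t\le M$. Hence $\delta_n\lesssim\tau_0\log n\lesssim\bar\rho_n^{\,2}$, and Theorem \ref{th1} gives the first claim. Under the second hypothesis, $\sigma^2=o(\nu_0)$ and $\delta_n\lesssim e^{Q_n}\log n/n=o(n^{-1/2})$. Since $\tau_k\gtrsim1/n$, Theorem \ref{th2} gives \eqref{eq:clt}.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor2}]
Here the constants may depend on the bound for $M$. On $[-M,M]$ we have $R(t)\asymp R(0)$ and $p_i(t)\asymp p_i(0)$. Summing the first relation in \eqref{eq:row} over $i$ gives $R(0)\asymp1/\sum_iv_{ii}\le1/(nv_{(1)})$. Thus $S(t)\lesssim\rho_n$ on $[0,M]$, and Remark \ref{rem1} gives $\delta_n\lesssim\rho_n$ whenever $\rho_n\le1$. Both claims now follow from Theorem \ref{th1}.
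\end{proof}

\begin{thebibliography}{99}
\setlength{\itemsep}{-1.5pt}

\bibitem[Chang et al.(2024)]{Chang}
Chang J., Hu Q., Kolaczyk E. D., Yao Q., Yi F., 2024. Edge differentially private estimation in the $\beta$-model via jittering and method of moments. Ann. Stat. 52, 708--728.

\bibitem[Chatterjee et al.(2011)]{CDS}
Chatterjee S., Diaconis P., Sly A., 2011. Random graphs with a given degree sequence. Ann. Appl. Probab. 21, 1400--1435.

\bibitem[Chen(2023)]{Chen}
Chen Y., 2023. Ranking from pairwise comparisons in general graphs and graphs with locality. arXiv:2304.06821.

\bibitem[Dwork et al.(2006)]{Dwork}
Dwork C., McSherry F., Nissim K., Smith A., 2006. Calibrating noise to sensitivity in private data analysis. Theory of Cryptography Conference, 265--284.

\bibitem[Fan et al.(2020)]{Fan}
Fan Y., Zhang H., Yan T., 2020. Asymptotic theory for differentially private generalized $\beta$-models with parameters increasing. arXiv:2002.12733.

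\bibitem[Feng et al.(2026)]{Feng}
Feng Q., Jin J., Tian Y., Yan T., 2026. Subgraph counting estimation for the $\beta$-model in sparse networks. arXiv:2607.05273.

\bibitem[Graham(2017)]{Graham}
Graham B. S., 2017. An econometric model of network formation with degree heterogeneity. Econometrica 85, 1033--1063.

\bibitem[Han et al.(2026)]{Han}
Han R., Luo Y., Xu Y., 2026. Bradley--Terry model under general comparison graphs. arXiv:2610.06237.

\bibitem[Hillar and Wibisono(2013)]{Hillar}
Hillar C., Wibisono A., 2013. Maximum entropy distributions on graphs. arXiv:1301.3321.

\bibitem[Karwa and Slavkovi\'c(2016)]{Karwa}
Karwa V., Slavkovi\'c A., 2016. Inference using noisy degrees: differentially private $\beta$-model and synthetic graphs. Ann. Stat. 44, 87--112.

\bibitem[Luo et al.(2021)]{Luo}
Luo J., Wei H., Lei X., Guo J., 2021. Asymptotic in a class of network models with an increasing sub-Gamma degree sequence. arXiv:2111.01301.

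\bibitem[Mandal and Nandy(2026)]{Mandal}
Mandal B., Nandy S., 2026. Privacy utility trade offs for parameter estimation in degree heterogeneous higher order networks. arXiv:2602.03948.

\bibitem[Neyman and Scott(1948)]{Neyman}
Neyman J., Scott E. L., 1948. Consistent estimates based on partially consistent observations. Econometrica 16, 1--32.

\bibitem[Nissim et al.(2007)]{Nissim}
Nissim K., Raskhodnikova S., Smith A., 2007. Smooth sensitivity and sampling in private data analysis. ACM Symposium on Theory of Computing, 75--84.

\bibitem[Rinaldo et al.(2013)]{Rinaldo}
Rinaldo A., Petrovi\'c S., Fienberg S. E., 2013. Maximum likelihood estimation in the $\beta$-model. Ann. Stat. 41, 1085--1110.

\bibitem[Shao et al.(2021)]{Shao}
Shao M., Zhang Y., Wang Q., Zhang Y., Luo J., Yan T., 2021. L-2 regularized maximum likelihood for $\beta$-model in large and sparse networks. arXiv:2110.11856.

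\bibitem[Wang et al.(2022)]{Wang}
Wang Q., Yan T., Jiang B., Leng C., 2022. Two-mode networks: inference with as many parameters as actors and differential privacy. J. Mach. Learn. Res. 23, 1--38.

\bibitem[Yan(2021)]{Yan21}
Yan T., 2021. Directed networks with a differentially private bi-degree sequence. Stat. Sinica 31, 2031--2050.

\bibitem[Yan(2023)]{Yan23}
Yan T., 2023. Differentially private analysis of networks with covariates via a generalized $\beta$-model. arXiv:2311.10279.

\bibitem[Yan and Xu(2013)]{YanXu}
Yan T., Xu J., 2013. A central limit theorem in the $\beta$-model for undirected random graphs with a diverging number of vertices. Biometrika 100, 519--524.

\bibitem[Yan et al.(2015)]{YZQ}
Yan T., Zhao Y., Qin H., 2015. Asymptotic normality in the maximum entropy models on graphs with an increasing number of parameters. J. Multivariate Anal. 133, 61--76.

\end{thebibliography}

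\end{document}
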